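\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Ft}{\mathcal{F}^{(2)}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pfof}{\noindent{\em Proof:} }{\hfill $\blacksquare$\medskip}

\begin{document}

\title{Nearly Optimal Prior-free Procurement Auctions\\ for Concave Revenue Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A buyer procures identical units from strategic sellers and resells them along a known concave revenue curve. The benchmark is the best single price purchase from at least two sellers. Ray, Mandal and Narahari obtained competitive ratio $4$ for unit capacities and $4\rho$ for public capacities that differ by a factor of at most $\rho$. For private capacities their result needs a linear curve. We improve all three results, for every concave curve.
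First, for unit capacities we give a truthful auction with ratio below $2.708$. As the number of efficient trades grows, its ratio tends to the optimal constant $2.4287\ldots$.
Second, we show that no truthful auction has ratio below $(1+1/\rho)\,\omega$, where $\omega+\ln\omega=1+\ln\rho$, even for public capacities and a linear curve.
Third, for private capacities that can be under-reported but not over-reported, we give a truthful auction with ratio $\omega+8/3$ when the range of the capacities is known. The optimal ratio in this setting is therefore $\ln\rho-\ln\ln\rho+O(1)$ as $\rho\to\infty$. Without knowledge of the range we obtain $\frac{11}{3}(1+\ln\rho)$.
\end{abstract}

\section{Introduction}

A retailer or a broker of computing capacity earns the difference between what a resale market pays her and what she pays her suppliers. She may know the resale market well and still have no reliable distribution for the suppliers' costs, or for the quantities they can deliver. A prior-free auction needs no such distribution. It guarantees a fixed fraction of a benchmark profit on every input.

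Two features separate this problem from the sale of a digital good. Resale revenue is concave, so the worth of a unit depends on how many other units are bought. Suppliers also differ in size, and they may withhold supply to move the price. Ray, Mandal and Narahari \cite{RMN} introduced a model with both features. In this paper we show that concavity adds less than $0.28$ to the optimal competitive ratio for unit capacities, and we determine the ratio for private capacities in a known range to within an additive $8/3$.

\section{Prior Art and Contributions}

With a prior, optimal auctions go back to Myerson \cite{Mye}, and Iyengar and Kumar \cite{IK} treat suppliers with private costs and capacities. The prior-free framework is due to Goldberg et al.\ \cite{GHW,GHKSW}.

\subsection{Related Work and Research Gaps}

For digital goods, Fiat et al.\ \cite{FGHK} obtained ratio $4$ by combining a random partition with cost sharing in the style of Moulin and Shenker \cite{MS}. The optimal ratio is $\lambda=2.4287\ldots$. The lower bound appears in \cite{GHKSW}, and Chen, Gravin and Lu \cite{CGL1} matched it. This settles procurement with unit capacities and a \emph{linear} curve, which is the same problem after a change of variables.

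Ray et al.\ \cite{RMN} adapt the auction of \cite{FGHK} to concave curves. Their auctions PEPA and PEPAC have ratios $4$ and $4\rho$, where $\rho=q_{\max}/q_{\min}$ is the ratio of the largest to the smallest capacity. For private capacities they prove truthfulness only for linear curves, and they leave the concave case as their main open problem. We know of no later improvement in their model.

Several of our tools are known. Selecting the efficient traders and then calling a digital goods auction follows Deshmukh et al.\ \cite{DGHK}, who lose a factor of two for double auctions. Together with the benchmark decomposition of Chen, Gravin and Lu \cite{CGL2}, that idea would give $\lambda+1\approx3.43$ for unit capacities. We use benchmark decomposition in Section~\ref{sec:private}. Our single winner auctions are related to scoring auctions \cite{Che} and to single item auctions that set a random price from the competing bids \cite{NV,FILS}. Serving multi-unit traders in a bid-independent order is also used in \cite{SHA}.

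\subsection{Contributions}

All ratios below refer to the benchmark $\Ft$ of \cite{RMN}, and all our upper bounds hold for every concave curve. Throughout, $\omega\in[1,\rho]$ is the solution of
\[
\omega+\ln\omega=1+\ln\rho .
\]
Thus $\omega=1$ at $\rho=1$, and $\omega=\ln\rho-\ln\ln\rho+1+o(1)$ as $\rho\to\infty$.

\begin{center}
\begin{tabular}{l|c|c|c}
Capacities & Ray et al.\ \cite{RMN} & This paper & Lower bound\\ \hline
unit & $4$ & $2.708$ & $\lambda$ \cite{GHKSW}\\
public & $4\rho$ & $\omega+8/3$ & $(1+1/\rho)\,\omega$\\
private, range known & $4\rho$, linear curves & $\omega+8/3$ & $(1+1/\rho)\,\omega$\\
private, range unknown & $4\rho$, linear curves & $\frac{11}{3}(1+\ln\rho)$ & $(1+1/\rho)\,\omega$
\end{tabular}
\end{center}

For unit capacities, we buy from a small random group of sellers in advance and price the others along a chord of the curve (Theorem~\ref{thm:unit}). Using that group also as a sample brings the ratio to $\lambda+o(1)$ when there are many efficient trades (Theorem~\ref{thm:large}).

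For general capacities we prove the lower bound in the table (Theorem~\ref{thm:lower}), and match it up to an additive constant even when capacities can be under-reported (Theorem~\ref{thm:main}). Theorem~\ref{thm:free} needs no information about the capacities, and its ratio is below $4\rho$ for every $\rho\ge1$. This answers the open problem of \cite{RMN}.

\section{Sellers with Unit Capacities}

\subsection{Procurement Auction}

There are $n\ge2$ sellers, and seller $i$ has a private cost $v_i\ge0$ per unit. Reselling $x\in\{0,1,2,\dots\}$ units brings revenue $\R(x)$. The curve is public, $\R(0)=0$, and the marginals $m_k=\R(k)-\R(k-1)$ are non-increasing. A seller's utility is his payment minus his cost. The buyer's profit is her revenue minus her payments.

An auction is \emph{truthful} if, for every outcome of its coins, honest reporting is a dominant strategy and gives non-negative utility. It is \emph{$\beta$-competitive} if its expected profit is at least $\Ft/\beta$ on every input. None of our auctions ever makes a loss, so we may assume $\Ft>0$ when bounding profit.

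\subsection{Prior-Free Benchmark}

Order the sellers by bid, breaking ties by index. Let $v_{[k]}$ be the $k$-th bid in this order, with $v_{[n+1]}=\infty$. The benchmark is
\[
\Ft=\max_{2\le k\le n}\bigl(\R(k)-kv_{[k]}\bigr).
\]
The \emph{number of efficient trades} $K$ is the largest $k$ with $v_{[k]}\le m_k$, or $0$ if there is none. For $K\ge1$, let $W$ consist of the first $K$ sellers, and put
\[
p=\min(m_K,v_{[K+1]}),\qquad u_i=p-v_i,\qquad G(k)=\R(k)-kp\quad(0\le k\le K).
\]
Here $p$ is the VCG price, $u_i\ge0$ on $W$, and $G$ is concave and non-decreasing. Write $u_{[k]}=p-v_{[k]}$. Extend $G$ to $[0,\infty)$, linearly between integers and as a constant beyond $K$. Then
\begin{equation}\label{eq:G}
G(cy)\ge\min(1,c)\,G(y)\qquad(c,y\ge0).
\end{equation}

\begin{lemma}\label{lem:vcg}
(a) Fix the bids of all sellers except $i$, and suppose some bid puts $i$ in $W$. All such bids give the same pair $(W,p)$, and they include every bid below $p$.

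(b) If $K=0$ then $\Ft\le0$. If $K=1$ then $\Ft\le G(1)$. If $K\ge2$ then
\[
\Ft=\max_{2\le k\le K}\bigl(G(k)+ku_{[k]}\bigr).
\]
\end{lemma}
\begin{pfof}
(a) Suppose the bid $v$ puts $i$ in $W$. Replace it by a bid $v'$ with $v'\le v$ or $v'<p$. Seller $i$ still precedes everyone outside $W$, the first $K$ bids are still at most $m_K$, and the later bids have not changed. So $(W,p)$ is unchanged. To compare two bids that put $i$ in $W$, apply this to the larger one.

(b) For $K<j\le k$ we have $m_j\le m_{K+1}<v_{[K+1]}\le v_{[k]}$. Hence for $k>K$,
\[
\R(k)-kv_{[k]}\le\R(K)-Kv_{[k]} .
\]
The right side is $0$ if $K=0$, and at most $G(K)$ otherwise. For $k\le K$ we have $\R(k)-kv_{[k]}=G(k)+ku_{[k]}$ with $u_{[k]}\ge0$.
\end{pfof}

\subsection{Advance Purchase Auction (APA)}

We use the following result as a black box, and make no claim about its running time.

\begin{proposition}[Chen, Gravin and Lu \cite{CGL1}]\label{prop:cgl}
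For each $N\ge2$ there is a randomized rule that maps values $w_1,\dots,w_N\ge0$ to prices $d_i\ge0$, with $d_i$ determined by the coins and the values other than $w_i$, such that
\[
\E\sum_i d_i\one[w_i\ge d_i]\ \ge\ \frac1{\lambda_N}\max_{2\le k\le N}k\,w_{(k)} .
\]
Here $w_{(k)}$ is the $k$-th largest value, and
$\lambda_N=1-\sum_{i=2}^N\left(\frac{-1}{N}\right)^{i-1}\frac{i}{i-1}\binom{N-1}{i-1}$
increases to $\lambda=2.4287\ldots$.
\end{proposition}

\subsubsection*{Chord Pricing (CP$(T,M,C,p')$).}
The inputs are disjoint sets $T,M\subseteq W$ with $M\neq\emptyset$, a set $C$ with $M\subseteq C\subseteq W$ and $|C|\ge2$, and a ceiling $p'\le p$ that is at least every bid in $M$.
\begin{enumerate}
\item Buy from every seller in $T$ at price $p$.
\item Let $\gamma=\bigl(G(|T|+|M|)-G(|T|)\bigr)/|M|\ge0$. Apply Proposition~\ref{prop:cgl} to the values $w_i=u_i+\gamma$, $i\in C$.
\item Offer each $i\in M$ the price $o_i=\min(p',\,p+\gamma-d_i)$, and buy if $v_i\le o_i$.
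\end{enumerate}

\begin{lemma}\label{lem:cp}
The profit of CP is at least $G(|T|)+\sum_{i\in M}d_i\one[w_i\ge d_i]$.
\end{lemma}
\begin{pfof}
The sellers who sell in step 3 form the set $S=\{i\in M:w_i\ge d_i\}$. The profit is $G(|T|+|S|)+\sum_{i\in S}(p-o_i)$. By concavity, $G(|T|+|S|)\ge G(|T|)+\gamma|S|$. Also $p-o_i\ge d_i-\gamma$.
\end{pfof}

\subsubsection*{Advance Purchase Auction (APA).}
Let $\alpha=1/(4\lambda)$.
\begin{enumerate}
\item If $K=0$, buy nothing. If $K=1$, buy from $W$ at price $p$.
\item If $K\ge2$, draw $J\in\{\lfloor\alpha K\rfloor,\lceil\alpha K\rceil\}$ with mean $\alpha K$; note that $J<K$. Choose a uniformly random $J$-element set $T\subseteq W$ and run CP$(T,W\setminus T,W,p)$.
\end{enumerate}

\begin{theorem}\label{thm:unit}
For unit capacities and any concave revenue curve, APA is truthful and has competitive ratio at most
\[
\frac{\lambda}{1-\alpha}=\frac{4\lambda^2}{4\lambda-1}<2.708 .
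\]
\end{theorem}
\begin{pfof}
Toss all coins in advance, separately for each possible set $W$. By Lemma~\ref{lem:vcg}(a), all bids that put a seller in $W$ lead to the same offer, which is at most $p$. He sells at this price if he bids below it, and does not sell if he bids above it. So APA is truthful.

By Lemma~\ref{lem:vcg}(b) we may assume $K\ge2$ and $\Ft=G(k)+ku_{[k]}$ with $2\le k\le K$. Given $J$, the slope $\gamma=(G(K)-G(J))/(K-J)$ is fixed and the prices $d_i$ are independent of $T$. Each member of $W$ lies outside $T$ with probability $1-J/K$. By Lemma~\ref{lem:cp} and Proposition~\ref{prop:cgl}, the profit $\Pi$ satisfies
\[
\lambda\,\E[\Pi\mid J]\ge\lambda G(J)+(1-J/K)\,k\,(u_{[k]}+\gamma).
\]
Put $y=k/K$, so that $(1-J/K)k\gamma=y(G(K)-G(J))$. Since $\E\, G(J)=G(\alpha K)$,
\[
\lambda\,\E[\Pi]\ge(1-\alpha)ku_{[k]}+(\lambda-y)G(\alpha K)+yG(K).
\]
If $y\le\alpha$, the last two terms sum to at least $\lambda G(k)$. If $y>\alpha$, then by \eqref{eq:G} they sum to at least
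\[
\Bigl((\lambda-y)\frac{\alpha}{y}+y\Bigr)G(k)=\Bigl(\frac1{4y}+y-\alpha\Bigr)G(k)\ge(1-\alpha)G(k).
\]
In both cases $\lambda\,\E[\Pi]\ge(1-\alpha)\Ft$.
\end{pfof}

\subsection{Sampled Advance Purchase Auction (SAPA)}

The sellers in $T$ are all paid $p$, so their bids may safely be used to choose the ceiling. For $K\ge2$ let $\delta=(12\ln K/K)^{1/4}$. If $K\le1$ or $\delta>1/50$, SAPA runs APA. Otherwise it proceeds as follows.
\begin{enumerate}
\item Put each member of $W$ in $T$ independently with probability $\delta$. Let $v'_1\le v'_2\le\cdots$ be the bids in $T$.
\item Among the integers $j$ with $\delta^2K\le j\le|T|$, take the first that maximizes
\[
Y_j=G(j/\delta)+(j/\delta)(p-v'_j).
\]
Set $p'=v'_j$ and $M=\{i\in W\setminus T:v_i\le p'\}$.
\item Run CP$(T,M,M,p')$. If there is no such $j$, or if $|M|<2$, only buy from $T$ at price $p$.
\end{enumerate}

\begin{theorem}\label{thm:large}
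For unit capacities and any concave revenue curve, SAPA is truthful and $2.708$-competitive. On inputs with $K\ge2$ and $\delta\le1/50$, its expected profit is at least $(1-5\delta)\Ft/\lambda$. Its ratio is therefore $\lambda+O\bigl((\ln K/K)^{1/4}\bigr)$ as $K\to\infty$.
\end{theorem}
\begin{pfof}
By Lemma~\ref{lem:vcg}(a), a seller cannot change $K$ or the choice of branch while staying in $W$. A seller in $W\setminus T$ cannot change $p'$ either. All bids that put him in $M$ give the same $M$ and the same offer, which is at most $p'$. Truthfulness follows as for APA. Since $5/50<\alpha$, it remains to prove the bound for $\delta\le1/50$.

Let $T_h$ be the number of members of $T$ among the first $h$ sellers. Call $T$ \emph{good} if
\begin{equation}\label{eq:good}
(1-\delta)\delta h\le T_h\le(1+\delta)\delta h
\end{equation}
for all integers $h\in[\delta K/2,K]$. By the Chernoff bound, $T$ fails to be good with probability at most $2Ke^{-\delta^4K/6}=2/K\le\delta^2$.

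Fix a good $T$. Since $\delta K\ge\delta^4K>8$, we have $\lceil\delta K/2\rceil\le5\delta K/8$, and hence $T_{\lceil\delta K/2\rceil}<\delta^2K$. So \eqref{eq:good} applies to every $h$ with $T_h\ge\delta^2K$. The index $j$ of step 2 exists because $|T|\ge(1-\delta)\delta K$. Let $h$ be the position in $W$ of the $j$-th member of $T$. Then $T_h=j$, and \eqref{eq:good} gives
\begin{equation}\label{eq:M}
|M|\ge h-j\ge\frac j\delta\Bigl(\frac1{1+\delta}-\delta\Bigr)\ge(1-2\delta)\frac j\delta\ge2 .
\end{equation}
Let $\Pi_T$ be the expected profit given $T$. With $w_{(l)}$ ranging over the values in $M$, Lemma~\ref{lem:cp} and Proposition~\ref{prop:cgl} give
\begin{equation}\label{eq:PiT}
\lambda\Pi_T\ge\lambda G(|T|)+\max_{2\le l\le|M|}l\,w_{(l)} .
\end{equation}
Write $\Ft=G(k)+ku_{[k]}$ with $2\le k\le K$, and put $\xi=\frac{k-T_k}{k}\,\one[k-T_k\ge2]\le1$.

\emph{Case I: $T_k\ge\delta^2K$.} The index $T_k$ is eligible in step 2. Since $v'_{T_k}\le v_{[k]}$ and $T_k/\delta\ge(1-\delta)k$, we get $Y_j\ge(1-\delta)\Ft$ from \eqref{eq:G}. Take $l=|M|$ in \eqref{eq:PiT} and use $w_{(|M|)}\ge\gamma+p-p'$, then \eqref{eq:M} and \eqref{eq:G}:
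\[
\lambda\Pi_T\ge G(|T|+|M|)+|M|(p-p')\ge(1-2\delta)Y_j\ge(1-3\delta)\Ft .
\]

\emph{Case II: $T_k<\delta^2K$.} Now $k<h$, so $M$ contains the $k-T_k$ unsampled sellers among the first $k$. The maximum in \eqref{eq:PiT} is therefore at least $\xi ku_{[k]}$. Moreover, \eqref{eq:good} forces $k<2\delta K$, so $|T|\ge(1-\delta)k/2$. As $\lambda\ge2$, this gives $\lambda G(|T|)\ge(1-\delta)G(k)$.

In both cases $\lambda\Pi_T\ge(1-3\delta)\,\xi\,\Ft$. Each of the first $k$ sellers contributes $1/k$ to $\xi$ whenever he and one fixed other seller among them both avoid $T$. Hence $\E\,\xi\ge(1-\delta)^2$, where the expectation is over all $T$. Discarding the sets that are not good,
\[
\lambda\,\E[\Pi]\ge(1-3\delta)\bigl((1-\delta)^2-\delta^2\bigr)\Ft\ge(1-5\delta)\Ft .
\]
\end{pfof}

The improvement over APA requires very large $K$. Its interest is that the limit $\lambda$ is optimal, as Remark~\ref{rem:lambda} shows.

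\section{Sellers with Non-Unit Non-Strategic Capacities}

\subsection{Setup}

Seller $i$ can now deliver up to $q_i$ units, where $q_i\in[q_{\min},q_{\max}]$ and all three numbers are positive integers. Put $\rho=q_{\max}/q_{\min}$. The capacities are public in this section. The auctions of Section~\ref{sec:private} apply here too, so we only prove the lower bound.

\subsection{Prior-Free Benchmark}

Let $Q_j$ be the total capacity of the first $j$ sellers in order of cost. Following \cite{RMN},
\[
\Ft=\max_{2\le j\le n}\ \max_{Q_{j-1}<x\le Q_j}\bigl(\R(x)-xv_{[j]}\bigr).
\]

\subsection{A Lower Bound on the Competitive Ratio}

We use the equal revenue method of \cite{GHKSW}, with a different scale for each seller. The bound holds even if incentive compatibility and individual rationality are required only in expectation over the coins. Let $X_1,X_2,\dots$ be independent with $\Pr[X_i\ge t]=1/t$ for $t\ge1$.

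\begin{lemma}\label{lem:er}
Let $\R(x)=2x$ and $v_i=2-w_i$, where $w_i=\min(1,\varepsilon_iX_i)$ and $0<\varepsilon_i<1$. Every auction that is truthful in expectation has expected profit at most $\sum_i\varepsilon_iq_i$.
\end{lemma}
\begin{pfof}
Fix the other bids. Let $x(w)$ and $U(w)$ be the expected quantity and utility of seller $i$ when $w_i=w$. His contribution to the profit is $wx(w)-U(w)$. Incentive compatibility gives $U(w)\ge U(w')+(w-w')x(w')$, so $U$ is convex with subgradient $x$. As $U(\varepsilon_i)\ge0$, we get $U(w)\ge\int_{\varepsilon_i}^wx(t)\,dt$. Therefore
\[
\E\,U(w_i)\ge\int_{\varepsilon_i}^1\frac{\varepsilon_i}{t}x(t)\,dt,
\qquad
\E[w_ix(w_i)]=\int_{\varepsilon_i}^1\frac{\varepsilon_i}{t}x(t)\,dt+\varepsilon_ix(1).
\]
His expected contribution is thus at most $\varepsilon_ix(1)\le\varepsilon_iq_i$.
\end{pfof}

\begin{theorem}\label{thm:lower}
For two sellers with public capacities $q_{\max}$ and $q_{\min}$ and the curve $\R(x)=2x$, every auction that is truthful in expectation has competitive ratio at least $(1+1/\rho)\,\omega$.
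\end{theorem}
\begin{pfof}
Let $\eta=\rho/\omega\ge1$, so that $\ln\eta=\omega-1$. Apply Lemma~\ref{lem:er} with scale $\varepsilon$ for the larger seller and $\eta\varepsilon<1$ for the smaller. The expected profit is at most $q_{\min}\varepsilon(\rho+\eta)$. The benchmark equals $q_{\min}(1+\rho)\min(w_1,w_2)$, and
\[
\E\min(w_1,w_2)=\varepsilon+\int_\varepsilon^{\eta\varepsilon}\frac{\varepsilon}{t}\,dt+\int_{\eta\varepsilon}^1\frac{\eta\varepsilon^2}{t^2}\,dt=\varepsilon(2+\ln\eta-\eta\varepsilon).
\]
Letting $\varepsilon\to0$, the ratio is at least
\[
\frac{(1+\rho)(2+\ln\eta)}{\rho+\eta}=\frac{(1+\rho)(1+\omega)}{\rho(1+1/\omega)}=\Bigl(1+\frac1\rho\Bigr)\omega .
\]
\end{pfof}

\begin{remark}\label{rem:lambda}
Goldberg et al.\ \cite{GHKSW} show that $\E\max_{2\le k\le n}kX_{(k)}=n\lambda_n$. Apply Lemma~\ref{lem:er} to $n$ unit capacity sellers with a common scale $\varepsilon\to0$. Every such input has $K=n$, and $\E\,\Ft/\varepsilon\to n\lambda_n$ by monotone convergence. So their lower bound $\lambda_K$ holds on inputs with $K$ efficient trades.
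\end{remark}

\section{Sellers with Non-Unit Strategic Capacities}\label{sec:private}

\subsection{Setup}

A seller now reports both a cost and a capacity. As in \cite{IK,RMN}, he may report any cost but cannot report more than his true capacity. Define
\[
\phi(v,q)=\max_{0\le x\le q}\bigl(\R(x)-vx\bigr)=\sum_{k=1}^q\max(0,m_k-v).
\]
This function is non-increasing in $v$ and non-decreasing in $q$. The second expression shows that, for $1\le q\le q'$ and $v\le v'$,
\begin{align}
\phi(v,q')&\le(q'/q)\,\phi(v,q),\label{eq:scale}\\
\phi(v,q)-\phi(v',q)&\le\phi(v,q')-\phi(v',q').\label{eq:diff}
\end{align}
The \emph{score} of seller $i$ is $s_i=\phi(v_i,q_i)$, and $\sigma_i=\max_{j\ne i}s_j$. In profit calculations, and only there, we relabel the sellers so that $v_1\le v_2\le\cdots$. Put
\[
B=\max\bigl(\phi(v_2,q_1),\,\sigma_1\bigr).
\]
This is the largest profit obtainable from one willing seller at a price of at least $v_2$. We compete with $\Ft-B$ and with $B$ by separate auctions.

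\subsection{Partition Auction (PA)}

The extractor of \cite{RMN} buys the largest \emph{quantity} compatible with a target profit. On a concave curve, more supply can then mean a lower price. We instead pay the highest \emph{price} compatible with the target and ration any excess supply.

Fix a target $P\ge0$ and let $c(k)=(\R(k)-P)/k$ for $k\ge1$. We have $c(k+1)\ge c(k)$ if and only if $\R(k)-km_{k+1}\le P$, and the left side of this inequality is non-decreasing in $k$. Let $\kappa$ be the first $k\ge1$ at which it fails, or $\infty$ if there is none. Then
\[
\pi(Q):=c(\min(Q,\kappa))=\max_{1\le k\le Q}c(k)
\]
is non-decreasing in $Q$.

Write $q(S)$ for the reported capacity of a set $S$. A non-empty set $S$ is \emph{feasible} if $v_i\le\pi(q(S))$ for all $i\in S$. This is the \emph{weak} version; the \emph{strict} version requires $v_i<\pi(q(S))$. In either version, a union of feasible sets is feasible.

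\subsubsection*{Highest Price Extraction (HPE$_P$).}
\begin{enumerate}
\item If no set is feasible, buy nothing. Otherwise let $S$ be the largest feasible set.
\item Buy $\min(q(S),\kappa)$ units at the unit price $\pi(q(S))$, using up the capacities in $S$ in a fixed order that does not depend on the reports.
\end{enumerate}
Whenever HPE$_P$ trades, its profit is exactly $P$.

\begin{lemma}\label{lem:hpe}
Both versions of HPE$_P$ are truthful for every concave revenue curve.
\end{lemma}
\begin{pfof}
Fix all reports except that of seller $i$, and let him report capacity $r$. Let $S_r$ be the largest set containing $i$ in which all the \emph{other} members satisfy the feasibility inequality. It exists because $\{i\}$ qualifies and qualifying sets are closed under union. Let $p_r$ be the price of $S_r$, and let $x_r$ be the quantity that step 2 applied to $S_r$ assigns to $i$. None of these depends on his reported cost.

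If his reported cost satisfies the feasibility inequality at $p_r$, then $S_r$ is the largest feasible set, and he sells $x_r$ units at price $p_r$. Otherwise he belongs to no feasible set, since such a set would lie in $S_r$ and have price at most $p_r$. Hence his best utility with capacity report $r$ is $x_r\max(0,p_r-v_i)$, and reporting his true cost attains it.

It remains to compare $r$ with the true capacity $q\ge r$. Since $\pi$ is monotone, $S_r\subseteq S_q$ and $p_r\le p_q$. If $x_q\ge r$, then $x_r\le r\le x_q$. If $x_q<r$, then $i$ is rationed in $S_q$, and the capacity of the members served before him, plus $r$, exceeds $\kappa$. So $S_q$ keeps the price $c(\kappa)$ under the report $r$, which gives $S_r=S_q$ and $x_r=x_q$. Under-reporting therefore raises neither the price nor the quantity.
\end{pfof}

For a set $A$ of sellers, let $\F(A)\ge0$ be the maximum of $\R(x)-px$ over prices $p\ge0$ and integers $0\le x\le q(\{i\in A:v_i\le p\})$.

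\subsubsection*{Partition Auction (PA).}
\begin{enumerate}
\item Assign each seller to $A'$ or $A''$ by an independent fair coin.
\item Run weak HPE on $A'$ with target $\F(A'')$, and strict HPE on $A''$ with target $\F(A')$. Carry out all the resulting purchases.
\end{enumerate}

\begin{lemma}\label{lem:pa}
PA is truthful, and its expected profit is at least $\frac38(\Ft-B)$.
\end{lemma}
\begin{pfof}
No seller influences the target of his own side, so PA is truthful by Lemma~\ref{lem:hpe}.

Suppose HPE$_P$ trades on a set $A$. Buying the same units at the highest bid in $S$ shows that $\F(A)\ge P$, with strict inequality in the strict version. Conversely, suppose that $\F(A)\ge P>0$ in the weak version, or that $\F(A)>P$ in the strict version. A pair $(p,x)$ attaining $\F(A)$ then has $x\ge1$ and $p\le c(x)$, respectively $p<c(x)$. So $\{i\in A:v_i\le p\}$ is feasible and HPE$_P$ trades. It follows that at most one side of PA trades, and that the profit is $\min(\F(A'),\F(A''))$.

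Let the benchmark buy $x_i$ units from seller $i$ at price $p\ge v_2$. Put $x=\sum_ix_i$, $x_{\max}=\max_ix_i$ and $\mu=\Ft/x>0$. By concavity, $\R(y)-py\ge\mu y$ for $0\le y\le x$. Hence $B\ge\mu x_{\max}$, and $\F(A)\ge\mu\sum_{i\in A}x_i$ for every $A$. With independent uniform signs $\epsilon_i$, the expected profit is therefore at least $\frac\mu2\bigl(x-\E|\sum_i\epsilon_ix_i|\bigr)$. It suffices to prove
\begin{equation}\label{eq:walk}
\E\Bigl|\sum_i\epsilon_ix_i\Bigr|\le\frac{x+3x_{\max}}4 ,
\end{equation}
since this gives expected profit at least $\frac38\mu(x-x_{\max})\ge\frac38(\Ft-B)$.

Scale so that $x_{\max}=1$, and hold one coordinate equal to $1$ fixed. The left side of \eqref{eq:walk} minus the right side is convex in the other coordinates, so we need only check the vertices of the unit cube. There the claim is $\E|D_k|\le(k+3)/4$, where $D_k$ is a sum of $k\ge1$ signs. This follows by induction from $\E|D_1|=\E|D_2|=1$ and
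\[
\E|D_{k+2}|-\E|D_k|=\Pr[D_k=0]+\Pr[D_{k+1}=0]\le\tfrac12 .
\]
Here one probability vanishes by parity and the other is at most $1/2$.
\end{pfof}

\subsection{Two Contract Auction (TCA)}

In this subsection $q_{\min}$ and $q_{\max}$ are public, and reported capacities must lie between them. The auction buys from a single seller. To buy $x$ units \emph{for the fee $z$} means to pay $\R(x)-z$ in total, which leaves the buyer the profit $z$.

Put $t_i=\phi(v_i,q_{\min})$ and $\tau_i=\max_{j\ne i}t_j$. Draw $Z\in[\omega,\rho]$ with an atom of mass $1/\omega$ at $\omega$ and density $1/(\omega z)$ on $(\omega,\rho]$. The total mass is $(1+\ln(\rho/\omega))/\omega=1$, and
\begin{equation}\label{eq:Z}
\E\bigl[Z\,\one[Z\le y]\bigr]=y/\omega\qquad(\omega\le y\le\rho).
\end{equation}
Seller $i$ is offered two contracts.
\begin{enumerate}
\item The \emph{large} contract allows any quantity up to his capacity, for the fee $L_i=\max(\sigma_i,Z\tau_i)$. At the best quantity, its utility is $s_i-L_i$.
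\item The \emph{small} contract allows at most $q_{\min}$ units, for the fee $\ell_i=\max(\tau_i,\sigma_i/\omega)$. At the best quantity, its utility is $t_i-\ell_i$.
\end{enumerate}
Note that $\ell_i\le L_i$. Among all contracts with non-negative reported utility, TCA executes one of greatest utility, at its best quantity, breaking ties in favour of the larger fee. If there is none, it buys nothing.

The small contract lets a cheap seller pay for the score of a larger rival. This is why $Z$ can start at $\omega$ instead of $1$, which saves the term $\ln\ln\rho$.

\begin{lemma}\label{lem:tca}
TCA is truthful, and its expected profit is at least $B/\omega$.
\end{lemma}
\begin{pfof}
Let $U_i=\max(s_i-L_i,\,t_i-\ell_i)$. Suppose that distinct sellers $i$ and $j$ each have a contract of non-negative utility.
\begin{itemize}
\item If both contracts are large, then $s_i\ge L_i\ge s_j\ge L_j\ge s_i$.
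\item If both are small, then $t_i\ge\ell_i\ge t_j\ge\ell_j\ge t_i$.
\item If that of $i$ is large and that of $j$ is small, then $s_i\ge L_i\ge\omega t_j\ge\omega\ell_j\ge s_i$.
\end{itemize}
In each case both utilities are zero. So $U_i>0$ implies $U_j<0$ for all $j\neq i$, and an honest seller $i$ obtains exactly $\max(0,U_i)$. His fees do not depend on his report, so no report gives him more. This proves truthfulness. With the tie-breaking rule, it also proves:

\smallskip\noindent
$(*)$ If $U_i\ge0$ and a contract of seller $i$ attains $U_i$, then the profit is at least the fee of that contract.
\smallskip

Assume $B>0$. By \eqref{eq:scale}, $B\le\rho t_2$, so $t_2>0$. Also $\tau_1=t_2\le t_1$, and $\tau_i=t_1$ for $i\ne1$.

\emph{Case I: $B=\sigma_1\le\omega t_1$.} Then $B/\omega\le\ell_1\le t_1$, so $U_1\ge0$. By $(*)$ the profit is always at least $\ell_1\ge B/\omega$.

\emph{Case II: $B=\sigma_1>\omega t_1$.} Let $i$ have the highest score, so that $s_i\ge\max(B,\sigma_i)$. His small contract has non-positive utility: if $i=1$ then $\ell_1\ge B/\omega>t_1$, and otherwise $\ell_i\ge t_1\ge t_i$. Whenever $Z\tau_i\le B$, his large contract has non-negative utility, so by $(*)$ the profit is at least $Z\tau_i$. Since $t_2\le\tau_i\le t_1$, we have $B/\tau_i\in[\omega,\rho]$. By \eqref{eq:Z} the expected profit is at least $B/\omega$.

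\emph{Case III: $\sigma_1<B\le\omega t_2$.} Then $\ell_1=t_2\le t_1$. By $(*)$ the profit is always at least $t_2\ge B/\omega$.

\emph{Case IV: $B>\sigma_1$ and $B>\omega t_2$.} Here $B=\phi(v_2,q_1)$. Whenever $Zt_2\le B$ we have $L_1\le B$, and \eqref{eq:diff} gives
\[
s_1-L_1\ge s_1-B\ge t_1-t_2\ge\max(0,\,t_1-\ell_1).
\]
By $(*)$ the profit is then at least $L_1\ge Zt_2$. Apply \eqref{eq:Z} with $y=B/t_2\in[\omega,\rho]$.
\end{pfof}

\begin{theorem}\label{thm:main}
Suppose the capacities are private, cannot be over-reported, and lie in a public range $[q_{\min},q_{\max}]$. Run TCA with probability $\omega/(\omega+8/3)$, and PA otherwise. For every concave revenue curve this auction is truthful and $(\omega+8/3)$-competitive.
\end{theorem}
\begin{pfof}
The probabilities do not depend on the reports, so the auction is truthful. By Lemmas~\ref{lem:pa} and~\ref{lem:tca}, its expected profit is at least
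\[
\frac{\omega\cdot B/\omega+\frac83\cdot\frac38(\Ft-B)}{\omega+8/3}=\frac{\Ft}{\omega+8/3}.
\]
\end{pfof}

Together with Theorem~\ref{thm:lower}, this gives the following.

\begin{corollary}
Fix a public range of capacities with ratio $\rho$. The best competitive ratio achievable over all concave curves and all numbers of sellers lies between $(1+1/\rho)\,\omega$ and $\omega+8/3$. This holds for public capacities and for private capacities that cannot be over-reported.
\end{corollary}

\subsection{Sliding Fee Auction (SFA)}

PEPAC does not need to know the range of the capacities, and neither does PA. We now give a replacement for TCA with the same property. Here $\rho$ is the ratio of the largest to the smallest true capacity, and it appears only in the analysis.
\begin{enumerate}
\item Draw $\theta$ uniformly from $[0,1]$. With $a_i=\min_{j\ne i}q_j$, the fee of seller $i$ for $x\ge1$ units is
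\[
z_\theta(x)=\sigma_i\max\bigl(1,\ e^{-1}(ex/a_i)^\theta\bigr).
\]
\item Select a seller $i$ of highest score, and a quantity $x\in\{1,\dots,q_i\}$ that maximizes $\R(x)-v_ix-z_\theta(x)$. If this maximum is non-negative, buy $x$ units for the fee $z_\theta(x)$.
\end{enumerate}

\begin{lemma}\label{lem:sfa}
SFA is truthful, and its expected profit is at least $B/(1+\ln\rho)$.
\end{lemma}
\begin{pfof}
A seller's fees do not depend on his report. If he is honest and selected, he gets his best option, counting no trade as an option. If he is honest and not selected, all his fees are at least his score, so no trade is a best option. Hence SFA is truthful.

Let $i$ be the selected seller, who does not depend on $\theta$. Let $U(\theta)$ be his utility and $\Pi(\theta)$ the profit, and put $\theta_0=1/(1+\ln\rho)$. Since $x/a_i\le\rho$ for $x\le q_i$, all his fees equal $\sigma_i$ when $\theta\le\theta_0$. For these $\theta$ we have $\Pi(\theta)=\sigma_i$ and $U(\theta)=s_i-\sigma_i$.

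The function $U$ is a maximum of finitely many Lipschitz functions. It is therefore Lipschitz, and almost everywhere its derivative is that of the chosen option. Since $\partial z_\theta(x)/\partial\theta\le(1+\ln\rho)z_\theta(x)$ wherever the derivative exists, we get $\Pi(\theta)\ge-\theta_0U'(\theta)$ almost everywhere. Thus
\[
\int_0^1\Pi(\theta)\,d\theta\ge\theta_0\sigma_i+\theta_0\bigl(U(\theta_0)-U(1)\bigr)=\theta_0\bigl(s_i-U(1)\bigr).
\]

It remains to show that $s_i-U(1)\ge B$. For each $j\ne i$, \eqref{eq:scale} gives
\[
z_1(x)\ge s_j\max(1,x/q_j)\ge\phi(v_j,x).
\]
If $i\ne1$, take $j=1$. Then $\R(x)-v_ix\le z_1(x)$ for all $x$, so $U(1)=0$, and $s_i\ge B$ because $s_i$ is the highest score. If $i=1$, take $j=2$. By \eqref{eq:diff}, for $1\le x\le q_1$,
\[
\R(x)-v_1x-z_1(x)\le\phi(v_1,x)-\phi(v_2,x)\le s_1-\phi(v_2,q_1).
\]
The last expression is non-negative, so it bounds $U(1)$. Also $U(1)\le s_1-\sigma_1$, because every fee is at least $\sigma_1$. Together these give $U(1)\le s_1-B$.
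\end{pfof}

\begin{theorem}\label{thm:free}
Suppose the capacities are private and cannot be over-reported. Run SFA with probability $3/11$, and PA otherwise. This auction uses no bounds on the capacities. For every concave revenue curve it is truthful and has competitive ratio at most $\frac{11}3(1+\ln\rho)$.
\end{theorem}
\begin{pfof}
Both components are truthful. By Lemmas~\ref{lem:pa} and~\ref{lem:sfa}, and since PA never makes a loss, the expected profit is at least
\[
\frac3{11}\Bigl(\frac B{1+\ln\rho}+\max(0,\Ft-B)\Bigr)\ge\frac{3\,\Ft}{11(1+\ln\rho)} .
\]
\end{pfof}

\section{Conclusion and Future Work}

For concave revenue curves and capacities in a known range, the optimal competitive ratio is $\ln\rho-\ln\ln\rho+O(1)$, whether or not sellers can under-report capacity. For unit capacities it lies between $\lambda=2.4287\ldots$ and $2.708$, and it tends to $\lambda$ on inputs with many efficient trades.

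We have not determined the exact ratio in either setting. It remains open whether $\lambda$ is achievable on all unit capacity inputs for every concave curve, and where the optimum lies between $(1+1/\rho)\,\omega$ and $\omega+8/3$. It is also open whether $\omega+O(1)$ is achievable without knowing the range of the capacities.

\begin{thebibliography}{99}

\bibitem{Che} Che, Y.-K.: Design competition through multidimensional auctions. RAND Journal of Economics 24 (1993)

\bibitem{CGL1} Chen, N., Gravin, N., Lu, P.: Optimal competitive auctions. In: STOC (2014). arXiv:1401.0880

\bibitem{CGL2} Chen, N., Gravin, N., Lu, P.: Competitive analysis via benchmark decomposition. In: EC (2015). arXiv:1411.2079

\bibitem{DGHK} Deshmukh, K., Goldberg, A.V., Hartline, J.D., Karlin, A.R.: Truthful and competitive double auctions. In: ESA (2002)

\bibitem{FGHK} Fiat, A., Goldberg, A.V., Hartline, J.D., Karlin, A.R.: Competitive generalized auctions. In: STOC (2002)

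\bibitem{FILS} Fu, H., Immorlica, N., Lucier, B., Strack, P.: Randomization beats second price as a prior-independent auction. In: EC (2015). arXiv:1507.08042

\bibitem{GHKSW} Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive auctions. Games and Economic Behavior 55 (2006)

\bibitem{GHW} Goldberg, A.V., Hartline, J.D., Wright, A.: Competitive auctions and digital goods. In: SODA (2001)

\bibitem{IK} Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Review of Economic Design 12 (2008)

\bibitem{MS} Moulin, H., Shenker, S.: Strategyproof sharing of submodular costs: budget balance versus efficiency. Economic Theory 18 (2001)

\bibitem{Mye} Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6 (1981)

\bibitem{NV} Nguyen, T., Vojnovi\'c, M.: Prior-free auctions without reserve prices. Technical Report MSR-TR-2010-91, Microsoft Research (2010)

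\bibitem{RMN} Ray, A., Mandal, D., Narahari, Y.: Profit maximizing prior-free multi-unit procurement auctions with capacitated sellers. arXiv:1504.01020 (2015)

\bibitem{SHA} Segal-Halevi, E., Hassidim, A., Aumann, Y.: MUDA: a truthful multi-unit double-auction mechanism. In: AAAI (2018). arXiv:1712.06848

\end{thebibliography}

\end{document}
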